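# Optimal Stopping with Multi-Step Regression Targets: Curse of Horizon and Its Exact Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample complexity of regression methods for optimal stopping when the regression target is an arbitrary mixture $\omega$ of multi-step returns. This family includes the Tsitsiklis–Van Roy and Longstaff–Schwartz algorithms, Egloff's look-ahead algorithm, and $\lambda$-returns. We define a number $\beta(\omega)$ through a deterministic scalar inequality. With $T$ dates and a realizable convex class of dimension $d$, accuracy $\varepsilon$ takes $\beta(\omega)^{2T+o(T)}d/\varepsilon^2$ paths in the worst case, up to a logarithm. The one-step target is the only one with $\beta=1$. A two-step target already has $\beta^2\ge5/4$, and the $\lambda$-return has $\beta^2=4/(4-\lambda^2)$. Every $n$-step target with $4\le n<\infty$ has a strictly larger rate than the untruncated one. With an infinite horizon and discount rate $\gamma$, the same number identifies a hard regime $\gamma\beta>1$, in which the projected Bellman equation can have spurious solutions despite realizability.

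## 1 Introduction

In optimal stopping, an agent watches a Markov chain and chooses when to collect a payoff. The problem underlies the pricing of American options. It is also a basic model of reinforcement learning without distribution shift, because the agent's decisions do not affect the chain.

The standard methods simulate paths and fit the continuation value by least squares, backward in time. They differ in the regression target. Tsitsiklis and Van Roy [14, 15] look one step ahead and use the fitted value there. Longstaff and Schwartz [11] follow the path until the fitted rule stops. The first method has error bounds polynomial in the number of dates $T$. The second is preferred in practice [13], but its known bounds are exponential in $T$.

It is natural to seek the advantages of both by looking a few steps ahead, as Egloff proposed [6], or by using $\lambda$-returns [17]. Does any intermediate target avoid the exponential dependence on $T$? We show that none does, and we characterize the base of the exponential for each of them.

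**Amplification Rate.** We attach a number $\beta\in[1,2]$ to each target. If the target puts weight $\sigma$ on returns longer than one step, then $\beta^2\ge1+\sigma^2/4$. We compute $\beta$ for all $\lambda$-returns and show that it is not monotone in the look-ahead.

**Lower Bound.** For every $b\in(1,\beta)$, there are realizable finite instances on which the method needs $\Omega(b^{2T}d/\varepsilon^2)$ paths.

**Upper Bound.** If $\beta>1$, then $\tilde O(\beta^{2T}d/\varepsilon^2)$ paths suffice on every realizable instance, even when the same paths are used at all dates.

**Paper Organization.** Section 2 discusses related work and Section 3 gives the setting. Section 4 defines and evaluates $\beta$. Sections 5 and 6 prove the lower and upper bounds. Section 7 treats the infinite horizon, and Section 8 concludes.

## 2 Related Work

Regression methods for stopping go back to [2, 11, 14, 15]. Convergence of the Longstaff–Schwartz algorithm for fixed $T$ was proved in [4]. Zanger [19, 20] gave finite-sample bounds for general classes. The resulting factor $5^T$ in the error enters the complexity estimates of [1, 5]. Glasserman and Yu [8] found a different exponential phenomenon, in the number of polynomial basis functions.

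The closest work is that of Egloff [6], continued in [7]. He introduced the algorithm with look-ahead $w$, which uses the $(w+1)$-step target, and analyzed it for bounded convex classes. His bound on the squared error carries the factor $16^w$, and he noted that $w=0$ removes the exponential dependence. We show that for every fixed $w\ge1$ the true dependence is exponential in $T$ (Remark 3). We know of no published lower bound in $T$ for these targets.

In offline reinforcement learning, Wang, Foster and Kakade [16] and Chen, Scherrer and Bartlett [3] place a noisy reward at the deepest level of an instance and let values grow geometrically across levels. Our hard instance uses this device. Their amplification comes from distribution shift and affects every algorithm. Ours occurs without shift and is caused by the target.

The definition of $\beta$ is a dissipation inequality, and we use the storage and required-supply arguments of Willems [18]. The estimation step uses the offset symmetrization of Liang, Rakhlin and Sridharan [10].

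## 3 Preliminaries

Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

**Optimal Stopping.** Let $X_0,\dots,X_T$ be a Markov chain, and let $\mu_t$ be the law of $X_t$. Norms and inner products of date-$t$ functions are taken in $L^2(\mu_t)$. Stopping at date $t$ pays $g_t(X_t)$. The continuation values $C_t$ and values $V_t$ are
$$C_T=g_T,\qquad V_t=\max(g_t,C_t),\qquad C_t(x)=\mathbb E[V_{t+1}(X_{t+1})\mid X_t=x].$$
Given estimates $f_0,\dots,f_{T-1}$, set $f_T=g_T$. The fitted rule stops at the first date $\hat\tau$ with $g_{\hat\tau}(X_{\hat\tau})\ge f_{\hat\tau}(X_{\hat\tau})$. Its regret on a fresh path is
$$\mathrm{Reg}=\mathbb EV_0(X_0)-\mathbb Eg_{\hat\tau}(X_{\hat\tau}).$$

**Multi-Step Targets.** Fix a probability distribution $\omega$ on $\{1,2,\dots\}\cup\{\infty\}$, and put $\sigma=1-\omega_1$. For $t<T$, let $\tau$ be the first date $s>t$ with $g_s(X_s)\ge f_s(X_s)$, and let $\tau_k=\min(\tau,t+k)$. The target and its regression function are
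$$Y_t=\sum_k\omega_k\max(g_{\tau_k},f_{\tau_k})(X_{\tau_k}),\qquad H_t(x)=\mathbb E[Y_t\mid X_t=x].$$
The *$n$-step target* has $\omega_n=1$. The *$\lambda$-return* has $\omega_k=(1-\lambda)\lambda^{k-1}$ for $\lambda<1$, and $\omega_\infty=1$ for $\lambda=1$. The cases $\lambda=0$ and $\lambda=1$ are the methods of [15] and [11].

> **Algorithm 1 (Multi-step regression).**
> 1. Draw $N$ independent paths $X^1,\dots,X^N$.
> 2. For $t=T-1,\dots,0$, compute the targets $Y_t^i$ from $f_{t+1},\dots,f_T$ and choose
> $$f_t\in\arg\min_{f\in\mathcal F_t}\sum_{i=1}^N\big(f(X_t^i)-Y_t^i\big)^2.$$

**Function Approximation.** We use the setting of [6]. As usual, we assume that the minimizers exist and that the suprema below are measurable.

**Assumption 1.** We have $|g_t|\le1$. Each $\mathcal F_t$ is a convex class of $[-1,1]$-valued functions, closed in $L^2(\mu_t)$, with pseudo-dimension at most $d$, where $d\ge1$.

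Let $\Pi_t$ be the projection onto $\mathcal F_t$, and let $a_t=\|C_t-\Pi_tC_t\|$. An instance is *realizable* if every $a_t$ is zero.

## 4 Amplification Rate

A *pattern* is a finite sequence of real pairs $(p_t,\Delta_t)_{0\le t<m}$, completed by $p_m=\Delta_m=0$. It records the error $p=C-f$ and the gap $\Delta=C-g$ along one path. A date $s$ is a *stop* if $\Delta_s\le p_s$.

For $-1\le t<m$, let $\tau$ be the first stop after $t$, let $\tau_k=\min(\tau,t+k)$, and define
$$D_t=\sum_k\omega_k\Big[\sum_{s=t+1}^{\tau_k}(\Delta_s)_-+\min(\Delta_{\tau_k},p_{\tau_k})\Big].\tag{1}$$
Thus $D_t$ depends only on dates after $t$, and it is positively homogeneous in the pattern.

**Lemma 1.**

(i) Every pattern satisfies $|D_t|\le|p_{t+1}|+\sigma\sum_{s\ge t+2}|p_s|$.

(ii) Fix square-integrable $f_0,\dots,f_{T-1}$. Form the random pattern $p_t=(C_t-f_t)(X_t)$, $\Delta_t=(C_t-g_t)(X_t)$. Then
$$(C_t-H_t)(X_t)=\mathbb E[D_t\mid X_t],\qquad \mathrm{Reg}\le\sum_{t<T}\|C_t-f_t\|.$$

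*Proof.* At a non-stop we have $\Delta_-\le p_-$, and $\Delta_-+\min(\Delta,p)\in[p,p_+]$. At a stop we have $\Delta_-+\min(\Delta,p)=\Delta_+\le p_+$. So each date $s$ contributes at most $|p_s|$ in absolute value to a bracket in (1). This gives (i).

For (ii), let $M_s=V_s(X_s)-C_{s-1}(X_{s-1})$, a martingale difference. Since $V_s(X_s)=C_s(X_s)+(\Delta_s)_-$, telescoping gives
$$C_t(X_t)-Y_t=D_t-\sum_k\omega_k\sum_{s=t+1}^{\tau_k}M_s.$$
Optional stopping proves the identity. The same computation gives
$$\mathrm{Reg}=\mathbb E\Big[\sum_{s<\hat\tau}(\Delta_s)_-+(\Delta_{\hat\tau})_+\Big]\le\sum_s\mathbb E|p_s|.\qquad\square$$

Call $b\ge1$ *admissible* if every pattern satisfies
$$Q_b:=\sum_{t=0}^{m-1}b^{2t}p_t(p_t-D_t)\ge0.$$
The *amplification rate* $\beta=\beta(\omega)$ is the infimum of the admissible numbers.

**Theorem 1.** The admissible numbers form the interval $[\beta,\infty)$. Moreover:

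(a) For every target, $\sqrt{1+\sigma^2/4}\le\beta\le1+\sqrt\sigma$.

(b) For the $\lambda$-return, $\beta^2=4/(4-\lambda^2)$.

(c) For the $n$-step target with $4\le n<\infty$, $\beta^2>4/3$.

**Remark 1.** By (a), $\beta=1$ only for the one-step target, and $\beta^2\ge5/4$ for every $n$-step target with $n\ge2$. By (b) and (c), truncating the return after $n\ge4$ steps gives a larger rate than not truncating it.

*Proof.* By Lemma 1(i) and Cauchy–Schwarz,
$$\sum_tb^{2t}p_tD_t\le\Big(b^{-1}+\sum_{k\ge2}\sigma b^{-k}\Big)\sum_tb^{2t}p_t^2.$$
The factor equals $1$ at $b=1+\sqrt\sigma$, so this number is admissible. Each $Q_b$ is continuous in $b$, so $\beta$ is admissible too.

A tail of a pattern is a pattern, so $R_t=\sum_{s\ge t}\beta^{2s}p_s(p_s-D_s)\ge0$. For $b\ge\beta$ and $q=b^2/\beta^2$, summation by parts gives
$$Q_b=R_0+\sum_{t\ge1}(q^t-q^{t-1})R_t\ge0.$$

In the lower bounds below, $b$ is admissible, $\rho=b^2$, and $Q=Q_b$. Let $\kappa\in[0,1]$ be the infimum of $Q$ over patterns with $p_0=\Delta_0=1$. Prepending $l$ dates to a pattern multiplies its old terms by $\rho^l$.

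*(a)* Let $x=1-\sigma/2$. Prepend the two pairs $(\rho,\rho),(x,2)$ to a pattern that starts with $(1,1)$. Then $D_1=1$ and $D_0=(1-\sigma)x+\sigma$. By homogeneity,
$$\rho^2\kappa\le\rho(\rho-D_0)+\rho x(x-1)+\rho^2\kappa.$$
Hence $\rho\ge D_0+x(1-x)=1+\sigma^2/4$.

*(b)* By (a) we may assume $\lambda>0$. Write $p=p_t$ and $r=D_t-p_t$. For the $\lambda$-return, (1) becomes
$$D_{t-1}=\begin{cases}(\Delta_t)_+&\text{if $t$ is a stop,}\\(\Delta_t)_-+p+\lambda r&\text{otherwise.}\end{cases}$$
The first value lies in $[0,p_+]$ and the second in $[p+\lambda r,\,p_++\lambda r]$. Therefore $|D_{t-1}|\le\max(|p|,|r|,|p+\lambda r|)$.

Completing the square shows that $p^2+\lambda pr+r^2$ is at least $(1-\lambda^2/4)\max(p^2,r^2)$. This form is invariant under $p\mapsto-p-\lambda r$, so it is also at least $(1-\lambda^2/4)(p+\lambda r)^2$. With $\rho_*=4/(4-\lambda^2)$, we obtain
$$\rho_*^{-1}D_{t-1}^2\le p^2+\lambda pr+r^2=D_t^2+(2-\lambda)p_t(p_t-D_t).$$
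Multiply by $\rho_*^t$ and sum over $t$. Since $D_{m-1}=0$, the number $\sqrt{\rho_*}$ is admissible.

Conversely, let $\kappa'\in[0,1]$ be the infimum of $Q$ over patterns with $D_{-1}=1$. Put $y=1-\lambda/2$ and $x=1-\lambda^2/2$. Prepend $(1,1)$ to a pattern with $D_{-1}=y$, or prepend $(x,2)$ to a pattern with $D_{-1}=(1+\lambda)y=x+\lambda/2$. Both operations produce $D_{-1}=1$, so
$$\kappa'\le\frac\lambda2+\rho y^2\kappa',\qquad \kappa'\le-\frac{x\lambda}2+\rho(1+\lambda)^2y^2\kappa'.$$
The second inequality forces $\kappa'>0$. Adding $x$ times the first to the second gives
$$2(1-\lambda^2/4)\,\kappa'\le2\rho(1-\lambda^2/4)^2\kappa'.$$
Thus $\rho\ge\rho_*$.

*(c)* Suppose that $\beta^2\le4/3$, so that we may take $\rho=4/3$. Let $l\le n$ and $q>0$. Prepend $(q,q)$, followed by $l-1$ copies of $(1/2,1)$, to a pattern that starts with $(1,1)$. All new dates have $D_t=1$, so
$$q^2\kappa\le q(q-1)-\frac14\sum_{t=1}^{l-1}\rho^t+\rho^l\kappa.$$
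Since $\sum_{t=1}^{l-1}\rho^t=3\rho^l-4$, this reads
$$(3/4-\kappa)(\rho^l-q^2)\le(1-q/2)^2.$$
For $n\ge5$, the choice $l=5$, $q=2$ gives $\kappa\ge3/4$. For $n=4$, the choice $l=4$, $q=\rho^4/2$ gives $\kappa\ge175/256>0.683$.

We contradict both bounds with the pattern
$$(p_0,\Delta_0)=(1,1),\qquad (p_n,\Delta_n)=(\rho^{-n}/2,\,1),$$
$$(p_t,\Delta_t)=(-2^{-t-1},\,-2^{-t-1}+\iota)\quad(0<t<n).$$
As $\iota\downarrow0$, we have $D_n=0$, $D_t\to2^{-t-1}-2^{-n}$ for $0<t<n$, and $D_0\to1/2-2^{-n}+p_n$. Consequently
$$\kappa\le\frac12+2^{-n}-\frac{\rho^{-n}}4+\sum_{t=1}^{n-1}\rho^t2^{-t-1}(2^{-t}-2^{-n}).$$
The sum is less than $\frac12\sum_{t\ge1}3^{-t}=1/4$, and $2^{-n}<\rho^{-n}/4$ for $n\ge4$. Hence $\kappa<3/4$. For $n=4$ the right side equals $\frac9{16}-\frac{81}{1024}+\frac{85}{432}<0.681$. $\square$

## 5 Lower Bound

We now turn any pattern with $Q_b<0$ into a hard instance. Its paths run through the pattern in different phases. One regression coefficient links the phases and grows geometrically as the algorithm moves backward.

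**Theorem 2.** Fix $\omega$ and $b\in(1,\beta)$. There are $c,n_0,T_0>0$, depending only on $\omega$ and $b$, with the following property. For all $T\ge T_0$, $d\ge1$ and $N\ge n_0d$, there is a finite realizable instance satisfying Assumption 1 on which Algorithm 1 has
$$\min\Big\{\mathbb E\,\mathrm{Reg},\ \big(\mathbb E\|f_0-C_0\|^2\big)^{1/2}\Big\}\ge c\min\Big\{1,\ b^T\sqrt{d/N}\Big\}.$$

**Remark 2 (Ordinary least squares).** For $d=1$, the hard class is a segment of an affine line, and the proof works equally for the whole line.

If the pattern has all $\Delta_j\ge0$, then $C_t$ vanishes except on seed lanes whose coin has been revealed (these terms are defined below). The feature $\phi_t$ vanishes there, and the target equals $C_t$. Ordinary least squares on the two features $\phi_t,C_t$ therefore gives the same fit. The lower bounds in Theorem 1(a) and (b) use only such patterns. So those rates are also attained by ordinary linear regression.

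**Remark 3 (Bounded look-ahead).** For realizable instances, Theorem 5.3 in the arXiv version of [6] states a bound on $\mathbb E\|f_0-C_0\|^2$ that depends on the look-ahead $w$ but not on $T$. Theorem 2 shows that no such bound holds for a fixed $w\ge1$.

The conventions of [6] make no difference. Payoffs and classes can be shifted to make the payoffs positive. Ties on pattern lanes can be removed by replacing each pair $(0,0)$, including the final one, with $(0,-1)$. This changes no $D_j$. Ties on seed lanes do not affect any target that enters the fit.

*Proof of Theorem 2.* All constants in this proof depend only on $\omega$ and $b$.

*Step 1: a balanced pattern.* Since $b<\beta$, some pattern $(p_j,\Delta_j)_{j<m}$ has $Q_b<0$. Wherever $\Delta_j=p_j\ne0$, lower $\Delta_j$ slightly. The stops do not change, and $Q_b<0$ persists by continuity. There is now $\eta\in(0,1)$ such that
$$\Delta_j\le\theta p_j\iff\Delta_j\le p_j\qquad\text{for all }j\le m\text{ and }|\theta-1|\le\eta.\tag{2}$$
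Since $Q_\beta\ge0$, some $z\in(b,\beta]$ has $Q_z=0$. That is,
$$S:=\sum_jz^{2j}p_j^2=\sum_jz^{2j}p_jD_j>0.\tag{3}$$

Let $\chi_{jk}=1$ if $j+k<m$ and none of $j+1,\dots,j+k$ is a stop. Otherwise let $\chi_{jk}=0$. Cauchy–Schwarz gives
$$\sum_{j,k}\omega_k\chi_{jk}z^{2j}|p_jp_{j+k}|\le\sum_k\omega_kz^{-k}S\le S/z.\tag{4}$$

Call $j$ a *mistake* if it is a stop with $\Delta_j>0$ or a non-stop with $\Delta_j<0$. Without mistakes, (1) would give $D_j=\sum_k\omega_k\chi_{jk}p_{j+k}$, and (4) would contradict (3). So there is a mistake $j_*$.

*Step 2: the instance.* Take $T>m$. The instance has $d$ copies, each with $2m+1$ *lanes*. A path chooses a copy and a lane uniformly at date $0$ and stays there. For a small constant $\alpha>0$, set
$$\bar N=\frac N{d(2m+1)},\qquad c_0=\alpha\min\Big\{1,\frac{z^T}{\sqrt{\bar N}}\Big\},\qquad c_t=c_0z^{-t},\qquad A=c_T\sqrt{\bar N}\le\alpha.$$
We specify the terminal payoff, a feature $\phi_t$, and the gaps $C_t-g_t$ for $t<T$. Backward recursion then determines all $C_t$ and $g_t$.

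- *Pattern lanes $i=0,\dots,m$.* At date $t$, lane $i$ is in phase $j=(i+t)\bmod(m+1)$. Its feature is $z^jp_j$ and its gap is $c_tz^j\Delta_j$. Its terminal payoff is $0$.
- *Seed lanes $u=T-m,\dots,T-1$.* The feature is $1$ at date $u$ and $0$ at other dates. All gaps are $0$. A fair sign $\xi$ is added to the state at date $u+1$, and the terminal payoff is $A\xi$.

With $J$ denoting the copy, let
$$\mathcal F_t=\{C_t-v_J\phi_t:\ v\in[-2\alpha,2\alpha]^d\}.$$
This class is closed and convex, contains $C_t$, and has pseudo-dimension at most $d$. On pattern lanes, $C_t$ is the sum of the negative parts of the later gaps, so it is $O(c_0)$. On seed lanes, $|C_t|\le A$. Assumption 1 therefore holds for small $\alpha$.

The regression separates over copies, so fix one. Write its unconstrained least-squares coefficient at date $t$ as $c_t\theta_t$. If $|\theta_t-1|\le\eta$, this coefficient is feasible and the algorithm selects it. We show that this happens at every date with constant probability.

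*Step 3: propagation.* Let $t<T-m$, and assume $|\theta_s-1|\le\eta$ for all $s>t$. Consider the lane in phase $j<m$ at date $t$. The scale $c_{t+k}z^{j+k}$ equals $c_tz^j$ until the lane reaches phase $m$. By (2), its stops up to that phase are those of the pattern. The lane is deterministic, so Lemma 1(ii) gives
$$C_t-Y_t=c_tz^j\Big(D_j+\sum_k\omega_k\chi_{jk}p_{j+k}(\theta_{t+k}-1)\Big).$$
Let $\pi_j\bar N$ be the number of sample paths in this lane. The phase-$m$ lane and the seed lanes have feature zero, so
$$\theta_t=\frac{\sum_j\pi_jz^{2j}p_j\big(D_j+\sum_k\omega_k\chi_{jk}p_{j+k}(\theta_{t+k}-1)\big)}{\sum_j\pi_jz^{2j}p_j^2}.$$
If all $\pi_j=1$, then (3) and (4) give $|\theta_t-1|\le\eta/z<\eta$. By uniform continuity, there is a constant $\zeta\in(0,1/2)$ such that $|\theta_t-1|\le\eta$ whenever all $|\pi_j-1|\le\zeta$.

For large $n_0$, Chebyshev's inequality shows that, with probability at least $1/2$, all $2m+1$ lane counts lie in $[(1-\zeta)\bar N,(1+\zeta)\bar N]$. Condition on such counts.

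*Step 4: seeding.* Let $t\ge T-m$. Condition also on the coins of the seed lanes $u>t$. These determine the later coefficients. Assume that all of them lie within $\eta$ of $1$.

By Lemma 1, $|C_t-Y_t|=O(c_t)$ on pattern lanes. On seed lane $t$ we have $C_t-Y_t=-A\xi$. Hence
$$\theta_t=B_t+\nu_tZ_t,$$
where $B_t$ and $\nu_t$ are fixed under the conditioning and $|B_t|=O(1)$. The variable $Z_t$ is a sum of at least $\bar N/2$ fresh fair signs, normalized to variance one. Also
$$\nu_t=\Theta\Big(\frac A{c_t\sqrt{\bar N}}\Big)=\Theta(z^{t-T})=\Theta(1).$$
So $|\theta_t-1|\le\eta$ holds when $Z_t$ falls in an interval whose length is bounded below and whose endpoints are bounded. By the Berry–Esseen theorem, this has probability at least a constant $c'>0$ when $n_0$ is large.

*Step 5: conclusion.* By Steps 3 and 4, $|\theta_0-1|\le\eta$ with probability at least $(c')^m/2$. On this event, the fitted rule makes the mistake $j_*$ at date $0$ on lane $j_*$. It loses at least $c_0z^{j_*}|\Delta_{j_*}|$ there, and regret is nonnegative on every other lane. The mean squared error of $f_0$ on the copy is at least $(1-\eta)^2c_0^2S/(2m+1)$. Averaging over copies and using $z>b$ completes the proof. $\square$

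## 6 Upper Bound

We next show that no instance amplifies errors faster than $\beta$.

**Theorem 3.** There is a universal constant $K$ such that the following holds under Assumption 1. For $\delta\in(0,1)$, put
$$\epsilon_t=a_t+K\sqrt{\frac{(T-t)\big(d\log(2N)+\log(1/\delta)\big)}N}.$$
With probability at least $1-\delta$, Algorithm 1 satisfies
$$\|f_t-C_t\|\le\epsilon_t+2\sum_{t<s<T}\beta^{s-t}\epsilon_s\quad\text{for all }t<T,$$
and
$$\mathrm{Reg}\le2\sum_{s<T}(1+\beta+\dots+\beta^s)\,\epsilon_s.$$

**Remark 4 (Sample complexity).** Let $N^*$ be the least sample size from which onward the expected regret is at most $\varepsilon$ on every realizable instance satisfying Assumption 1. For the one-step target, $N^*$ is polynomial in $T$. For every other target, every $b\in(1,\beta)$, large $T$ and small $\varepsilon$, Theorems 2 and 3 give
$$\Omega\Big(\frac{d\,b^{2T}}{\varepsilon^2}\Big)\le N^*\le O\Big(\frac{d\,\beta^{2T}}{\varepsilon^2}\Big(T+\log\frac d\varepsilon\Big)\Big).$$
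The constants depend only on $\omega$ and $b$. In this sense $\beta^2$ is the exact base.

### 6.1 Proof of Theorem 3

Define the estimation error $e_t=\|f_t-\Pi_tH_t\|$. Here $H_t$ is computed on a fresh path, with the fitted functions held fixed.

**Lemma 2 (Error propagation).** Let the payoffs be square-integrable and let each $\mathcal F_t\subseteq L^2(\mu_t)$ be closed and convex. For any $f_t\in\mathcal F_t$ and any numbers $\epsilon_t\ge a_t+e_t$,
$$\|f_t-C_t\|\le\epsilon_t+2\sum_{t<s<T}\beta^{s-t}\epsilon_s.$$

*Proof.* Use the random pattern of Lemma 1(ii), and put $u_t=C_t-H_t$. Define $E_T=0$ and
$$E_t=\mathbb E\sum_{s=t}^{T-1}\beta^{2s}p_s(p_s-D_s)=\sum_{s=t}^{T-1}\beta^{2s}\langle p_s,p_s-u_s\rangle\ge0.$$
In the tail that starts at date $t$, replace $p_t$ by $D_t/2$. This changes no $D_s$ with $s\ge t$. Admissibility of $\beta$, applied path by path, and Jensen's inequality give
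$$E_{t+1}\ge\tfrac14\beta^{2t}\,\mathbb ED_t^2\ge\tfrac14\beta^{2t}\|u_t\|^2.\tag{5}$$

Let $v=\Pi_tC_t-\Pi_tH_t$. Projection onto a closed convex set is firmly nonexpansive, so $\|v\|^2\le\langle v,u_t\rangle$. Equivalently, $\|v-u_t/2\|\le\|u_t\|/2$. Since $\|p_t-v\|\le\epsilon_t$, we get
$$\|p_t-u_t/2\|\le\|u_t\|/2+\epsilon_t.\tag{6}$$
Squaring gives $\langle p_t,p_t-u_t\rangle\le\epsilon_t\|u_t\|+\epsilon_t^2$. Together with (5), this yields
$$E_t\le\big(\sqrt{E_{t+1}}+\beta^t\epsilon_t\big)^2.$$
Hence $\sqrt{E_{t+1}}\le\sum_{s>t}\beta^s\epsilon_s$. Now (5) bounds $\|u_t\|$, and (6) gives $\|p_t\|\le\|u_t\|+\epsilon_t$. $\square$

**Lemma 3 (Sauer [12], Haussler [9]).** Let $\mathcal F$ be a class of $[0,1]$-valued functions with pseudo-dimension at most $d$. For any pairs $(x_i,y_i)_{i\le M}$, the vector $(\mathbf 1\{f(x_i)>y_i\})_i$ takes at most $(M+1)^d$ values as $f$ ranges over $\mathcal F$. For any probability measure $P$ and $u\in(0,1]$, the class has a $u$-cover in $L^1(P)$ of size at most $e(d+1)(2e/u)^d$.

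**Lemma 4 (Estimation).** For a large enough universal $K$, with probability at least $1-\delta$ we have $a_t+e_t\le\epsilon_t$ for all $t<T$, with $\epsilon_t$ as in Theorem 3.

*Proof.* Fix $t$. Consider all functions of a path of the form
$$h=(f(X_t)-Y_t)^2-(f'(X_t)-Y_t)^2,$$
where $f,f'\in\mathcal F_t$ and $Y_t$ is built from arbitrary members of the later classes. They satisfy $|h|\le4$ and $|h|\le4|f-f'|$. Let $\mathbb E_N$ be the empirical mean, let $r=1/32$, and define
$$Z=N\sup_h\big[\mathbb Eh-\mathbb E_Nh-r(\mathbb Eh^2+\mathbb E_Nh^2)\big].$$
Write $h_i$ and $h_i'$ for the values of $h$ on the sample and on an independent copy of it. Jensen's inequality and symmetrization with fair signs $\xi_i$ give
$$\mathbb Ee^{rZ}\le\mathbb E\exp\Big(r\sup_h\sum_i\big[\xi_i(h_i'-h_i)-r(h_i'^2+h_i^2)\big]\Big).\tag{7}$$
For a single $h$, the expectation over the signs is at most $1$, because $(h_i'-h_i)^2/2\le h_i'^2+h_i^2$.

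Condition on the $2N$ paths. By Lemma 3, each $\mathcal F_s$ splits into $(2N)^{O(d)}$ cells, such that two functions in a cell make the same stopping decisions on these paths and have $\ell_1$-distance at most $1$ on them.

The function $h$ has $T-t+1$ components. Changing them within their cells changes $Y_t$ by at most $\sum_k\omega_k=1$ in $\ell_1$. It therefore changes $h$ by at most $16$ in $\ell_1$, and the sum in (7) by at most $20$. It follows that
$$\mathbb Ee^{rZ}\le(2N)^{O(d(T-t))}.$$
By Markov's inequality, with probability at least $1-\delta2^{t-T}$,
$$Z=O\big((T-t)(d\log(2N)+\log(1/\delta))\big).$$

Now take the fitted target, $f=f_t$ and $f'=\Pi_tH_t$. Since $\mathcal F_t$ is convex, the optimality of $f'$ gives $\mathbb Eh\ge\mathbb E(f-f')^2$. The empirical optimality of $f$ gives $-\mathbb E_Nh\ge\mathbb E_N(f-f')^2$. Since $rh^2\le(f-f')^2/2$, we obtain $Z\ge Ne_t^2/2$. A union bound over $t$ finishes the proof. $\square$

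*Proof of Theorem 3.* Lemmas 2 and 4 give the first inequality. Summing it over $t$ and applying Lemma 1(ii) gives the second. $\square$

## 7 Infinite Horizon

Let $X$ be a stationary chain with kernel $P$ and marginal law $\mu$. Let $g$ be bounded and $\gamma\in(0,1)$. The continuation value solves $C=\gamma P\max(g,C)$. For $f\in L^2(\mu)$, define $\tau_k$ as in Section 3 with $t=0$, and put
$$H_f(x)=\mathbb E\Big[\sum_k\omega_k\gamma^{\tau_k}\max(g,f)(X_{\tau_k})\ \Big|\ X_0=x\Big].$$
A term with $\tau_k=\infty$ is zero. Let $\Pi$ project onto a closed convex set $\mathcal F\subseteq L^2(\mu)$. The projected Bellman equation is $f=\Pi H_f$.

**Theorem 4.** If $\gamma\beta<1$, every solution satisfies
$$\|f-C\|\le\frac{1+\gamma\beta}{1-\gamma\beta}\,\|C-\Pi C\|.$$
If $\gamma\beta>1$, there is a finite chain, an affine line $\mathcal F$ containing $C$, and a solution $f\ne C$ whose stopping rule is strictly suboptimal.

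**Remark 5.** For the one-step target, [14] proves a bound of this kind for every $\gamma<1$. For $\lambda$-returns, the threshold is the ellipse $\gamma^2+\lambda^2/4=1$. Outside it the pattern can be chosen with nonnegative gaps, so the counterexample has $C=0$ and a single linear feature.

*Proof.* Suppose $\gamma\beta<1$ and $f=\Pi H_f$. Consider the horizon-$T$ problem with $g_T=\gamma^T\max(g,C)$ and, for $t<T$,
$$g_t=\gamma^tg,\qquad\mathcal F_t=\gamma^t\mathcal F,\qquad f_t=\gamma^tf.$$
Then $C_t=\gamma^tC$ and $a_t=\gamma^t\|C-\Pi C\|$ for $t<T$. The finite and infinite targets differ only through returns that reach date $T$. Therefore
$$e_t\le\|H_t-\gamma^tH_f\|\le\gamma^T(2\|g\|_\infty+\|f\|).$$
Apply Lemma 2 at $t=0$. The terms $e_t$ contribute $O(T(\gamma\beta)^T)$, which vanishes as $T\to\infty$. The terms $a_t$ sum to the stated bound.

Suppose $\gamma\beta>1$, and put $z=1/\gamma$. Some pattern has $Q_z<0$. Appending the pairs $(0,0),(y,0)$ adds a positive multiple of $y^2$ to $Q_z$. Choose $y$ so that $Q_z=0$, and let $m$ be the new length.

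Take the chain $j\mapsto j+1\bmod(m+1)$ with uniform $\mu$. Set $\phi(j)=z^jp_j$ and $G(j)=z^j\Delta_j$. Let $C$ solve $C=\gamma P(C+G_-)$, and set $g=C-G$. Then $C$ is the continuation value.

Take $\mathcal F=\{C-\theta\phi:\theta\in\mathbb R\}$ and $f=C-\phi$. The telescoping identity of Lemma 1 gives $(C-H_f)(j)=z^jD_j$ for $j<m$. Since $\phi(m)=0$, the equality $Q_z=0$ says that $\Pi H_f=f$. By Step 1 of the proof of Theorem 2, the pattern contains a mistake. So the rule of $f$ is strictly suboptimal. $\square$

## 8 Conclusion

For every mixture of multi-step returns, one deterministic inequality determines the worst-case growth of regression errors in optimal stopping. It gives the base of the sample complexity for a finite horizon and the critical discount rate for an infinite one. Only the one-step target avoids exponential growth.

These lower bounds concern the regression methods, since the one-step method solves the same instances with polynomially many paths. We leave open a closed form for the $n$-step rate, the subexponential factor in Remark 4, and the boundary case $\gamma\beta=1$.

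## References

[1] D. Belomestny, M. Kaledin, J. Schoenmakers. Semi-tractability of optimal stopping problems via a weighted stochastic mesh algorithm. arXiv:1906.09431.

[2] J. Carriere. Valuation of the early-exercise price for options using simulations and nonparametric regression. *Insurance Math. Econom.*, 1996.

[3] L. Chen, B. Scherrer, P. Bartlett. Infinite-horizon offline reinforcement learning with linear function approximation: curse of dimensionality and algorithm. arXiv:2103.09847.

[4] E. Clément, D. Lamberton, P. Protter. An analysis of a least squares regression method for American option pricing. *Finance Stoch.*, 2002.

[5] J. Doriguello, A. Luongo, J. Bao, P. Rebentrost, M. Santha. Quantum algorithm for stochastic optimal stopping problems with applications in finance. arXiv:2111.15332.

[6] D. Egloff. Monte Carlo algorithms for optimal stopping and statistical learning. *Ann. Appl. Probab.*, 2005. arXiv:math/0408276.

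[7] D. Egloff, M. Kohler, N. Todorovic. A dynamic look-ahead Monte Carlo algorithm for pricing Bermudan options. *Ann. Appl. Probab.*, 2007.

[8] P. Glasserman, B. Yu. Number of paths versus number of basis functions in American option pricing. *Ann. Appl. Probab.*, 2004.

[9] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[10] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[11] F. Longstaff, E. Schwartz. Valuing American options by simulation: a simple least-squares approach. *Rev. Financ. Stud.*, 2001.

[12] N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972.

[13] L. Stentoft. Value function approximation or stopping time approximation: a comparison of two recent numerical methods for American option pricing using simulation and regression. *J. Comput. Finance*, 2014.

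[14] J. Tsitsiklis, B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Trans. Automat. Control*, 1999.

[15] J. Tsitsiklis, B. Van Roy. Regression methods for pricing complex American-style options. *IEEE Trans. Neural Netw.*, 2001.

[16] R. Wang, D. Foster, S. Kakade. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.

[17] C. Watkins. *Learning from Delayed Rewards*. PhD thesis, Cambridge, 1989.

[18] J. Willems. Dissipative dynamical systems, part I: general theory. *Arch. Ration. Mech. Anal.*, 1972.

[19] D. Zanger. Quantitative error estimates for a least-squares Monte Carlo algorithm for American option pricing. *Finance Stoch.*, 2013.

[20] D. Zanger. General error estimates for the Longstaff–Schwartz least-squares Monte Carlo algorithm. *Math. Oper. Res.*, 2020.
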